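\documentclass{article}
\usepackage{amsthm,amssymb,amsmath}
\usepackage[margin=1.1in]{geometry}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\cF}{\mathcal F}
\newcommand{\cL}{\mathcal L}
\newcommand{\cP}{\mathcal P}
\newcommand{\cR}{\mathcal R}
\newcommand{\E}{\mathbb E}
\newcommand{\prob}{\mathbb P}
\DeclareMathOperator*{\avg}{avg}

\title{Limits of Linear Hyperedge Projection with Applications}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Inhomogeneous hypergraph clustering replaces each hyperedge, which carries a symmetric submodular cost function, by a weighted graph. For a hyperedge on $n$ vertices, the linear projection of Li and Milenkovic has exponential distortion, while a Gomory--Hu tree has distortion $n-1$ but reads the costs adaptively. We determine how far the linear approach can be improved. If $m$ fixed linear measurements of the costs are followed by arbitrary processing, the best distortion is $2^n/m$, up to factors polynomial in $n$. For random measurements it is $\sqrt{2^n/m}$. We then allow the measurements to be chosen in rounds, and prove that $\Theta(\log n/\log\log n)$ rounds are necessary and sufficient for polynomial distortion with polynomially many measurements. For ordinary value queries, the leading constant is $1$. The lower bounds hold even for estimating the cheapest cut. As applications, we rule out all small gadgets with linear weights and find the number of parallel rounds needed to decompose a submodular function into its components.
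\end{abstract}

\section{Introduction}

Many clustering problems involve relations among more than two objects and are naturally posed on hypergraphs. A common way to solve them is to replace each hyperedge by a small weighted graph and to cluster the union of these graphs~\cite{agarwal,zhou}. In the inhomogeneous model of Li and Milenkovic~\cite{LM}, every way of splitting a hyperedge has its own cost. A hyperedge on $n$ vertices is then a table of $2^{n-1}-1$ numbers. The guarantee for the final clustering depends on the \emph{distortion}, the factor within which the graph reproduces this table.

Two ways of projecting submodular costs are compared in~\cite{LM}. The first multiplies the table by a fixed matrix. It can be prepared before any costs are seen, and it commutes with adding and subtracting tables. It is shown there to be the best linear map onto a clique for $n\le7$, and conjectured to be so for all $n$, but its distortion is $\Omega(2^n/n^2)$. The second builds a Gomory--Hu tree and has distortion $n-1$~\cite{devanur}. It relies on a sequence of submodular minimizations, so the entries that it reads depend on those read before.

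This leaves two natural ways to improve the linear method. One may keep more than $\binom n2$ linear statistics and decode them into something richer than a clique. One may also apply a few linear maps in succession, each chosen in view of the earlier results. To see what such a method has to detect, consider a hyperedge made of two teams, each of which costs one unit to break up. Separating the two intact teams may cost one unit, or it may be free. Both tables are submodular, and they differ on a single cut. Any multiplicative approximation must tell them apart without knowing the teams in advance.

Our main results quantify both kinds of improvement. For one round of linear measurements, we find the whole trade-off between their number and the distortion, up to polynomial factors, with and without randomization. For several rounds, we construct hyperedges in which teams are nested so that each round uncovers only one level. The construction loses only a constant factor per level. It therefore remains hard up to order $\log n/\log\log n$ rounds, and we give a projection algorithm which shows that this order is correct. The proofs of the theorems are in the appendices.

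\section{Preliminaries and Problem Formulation}

Fix a hyperedge with vertex set $V$, where $|V|=n\ge2$. Let $\cL$ be the space of functions $f:2^V\to\mathbb R$ with $f(\emptyset)=0$ and $f(S)=f(\bar S)$, where $\bar S=V\setminus S$. Its dimension is $N=2^{n-1}-1$. Let $\cF\subset\cL$ consist of the submodular functions, those with
\[
f(S)+f(T)\ge f(S\cap T)+f(S\cup T)\qquad\text{for all }S,T\subseteq V.
\]
These are the submodular hyperedge weights $w_e$ of~\cite{LM}. They are nonnegative and subadditive. A set $T$ \emph{splits} $X$ if $\emptyset\ne T\cap X\ne X$. The cost of the cheapest cut is
\[
\mu(f)=\min_{\emptyset\ne S\ne V}f(S).
\]

A \emph{linear measurement} of $f$ is a number $\sum_Ta(T)f(T)$, where the real coefficients $a(T)$ are unrestricted. A \emph{value query} is the special case that returns a single entry $f(T)$.

\begin{definition}
An \emph{$r$-round scheme} makes at most $m\ge1$ linear measurements of an unknown $f\in\cF$, in $r$ batches. Each batch may depend on the answers to the earlier batches. The scheme has \emph{distortion} $\beta$ if it outputs a function $\hat f$ with
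\begin{equation}\label{eq:dist}
f(S)\le\hat f(S)\le\beta f(S)\qquad\text{for all }S\subseteq V.
\end{equation}
A randomized scheme must satisfy~\eqref{eq:dist} with probability at least $2/3$ for every $f\in\cF$. A scheme is a \emph{projection} if $\hat f$ is the cut function of a graph on $V$ with nonnegative weights.
\end{definition}

We count only rounds and measurements, and allow arbitrary measurable processing. All our upper bounds are attained by projections. All our lower bounds hold for the easier task of returning one number in $[\mu(f),\beta\mu(f)]$. Logarithms are natural, and $[q]=\{1,\dots,q\}$.

\section{Measurement Bounds for Hyperedge Projection}

We first treat measurements that are fixed in advance, and then turn to adaptive ones.

\textbf{One round.} The two-team hyperedge from the introduction is the basis of the first lower bound.

\begin{example}\label{ex:teams}
For $\emptyset\ne S\ne V$, let
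\[
f_0^S(T)=1_{T\text{ splits }S}+1_{T\text{ splits }\bar S},\qquad f_1^S(T)=f_0^S(T)+1_{T\in\{S,\bar S\}}.
\]
The first function is a hypergraph cut function. The second equals
\[
1_{T\cap S\ne\emptyset,\ \bar S\not\subseteq T}+1_{T\cap\bar S\ne\emptyset,\ S\not\subseteq T},
\]
a sum of two directed hyperedge cut functions. These are submodular, and appear in the proof of \cite[Theorem 1.1]{devanur}. Hence $f_0^S,f_1^S\in\cF$, with $\mu(f_0^S)=0$ and $\mu(f_1^S)=1$.
\end{example}

\begin{theorem}\label{thm:one}
Every deterministic one-round scheme satisfies $m\beta\ge N/n^2$, and every randomized one-round scheme satisfies $m\beta^2\ge N/(576n^5)$. Conversely, for every integer $\gamma\ge1$ there are one-round projections with
\begin{align*}
m&=\tbinom n2\lceil2^{n-2}/\gamma\rceil, & \beta&=\gamma n^2/4 &&\text{(deterministic)},\\
m&=O(n^3\lceil2^n/\gamma^2\rceil), & \beta&=\gamma n^2/2 &&\text{(randomized)}.
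\end{align*}
\end{theorem}

With polynomially many measurements, randomization thus lowers the distortion from about $2^n$ to about $2^{n/2}$, and no further.

\textbf{Several rounds.} In Example~\ref{ex:teams}, one round can find the teams and a second can read the missing entry. The next result rests on a hierarchy of teams, in which both the links of each level and the terms that keep the function submodular stay hidden until the level below is known.

\begin{theorem}\label{thm:lower}
There are absolute constants $c,C>0$ such that the following statements hold for all $n\ge2$ and $r\ge1$.
\begin{itemize}
\item[(a)] A randomized $r$-round algorithm that uses $m$ value queries and decides whether $\mu(f)=0$ with probability at least $2/3$ satisfies $m\ge n^{-C}\exp(cn^{1/r})$.
\item[(b)] A randomized $r$-round scheme with arbitrary linear measurements satisfies
\[
m\beta\ge n^{-C}\exp(cn^{1/r}/r).
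\]
\end{itemize}
\end{theorem}

\begin{remark}
The two parts need different instances. By Theorem~\ref{thm:one} with $\gamma=2^{n-2}$, a single round of $\binom n2$ linear measurements decides whether $\mu(f)=0$. For part (b), we cover each level of the hierarchy by Gaussian noise whose covariance is adapted to the levels below it.
\end{remark}

\textbf{A matching projection.} Our algorithm merges groups of vertices that are certified to be expensive to separate. It does so for all cost thresholds simultaneously. Roughly speaking, a round multiplies the size of every group that is still expensive to cut off by $k$, and one round in every $h+1$ is spent on verification.

\begin{theorem}\label{thm:upper}
Let $2\le k\le n$ and $h\ge1$ be integers, and let $t=\lceil\log_kn\rceil$. There is a deterministic projection with $t+\lceil t/h\rceil-1$ rounds, $k^{hk}n^{O(1)}$ value queries and distortion $n^{O(h)}$. For every integer $\gamma\ge1$, the queries may be replaced by $\lceil k^{hk}/\gamma\rceil n^{O(1)}$ linear measurements, with distortion $\gamma n^{O(h)}$.
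\end{theorem}

Together, the last two theorems determine the adaptivity needed for polynomial distortion.

\begin{corollary}\label{cor:poly}
For every fixed $\varepsilon\in(0,1)$ and all large $n$, there is a deterministic projection with at most $(1+\varepsilon)\log n/\log\log n$ rounds, $n^{O(1)}$ value queries and distortion $n^{O(1/\varepsilon)}$. Conversely, a randomized scheme with $m,\beta\le n^{O(1)}$ needs at least
\[
(1-o(1))\frac{\log n}{\log\log n}\quad\text{rounds of value queries,}\qquad
\Big(\frac12-o(1)\Big)\frac{\log n}{\log\log n}\quad\text{rounds of linear measurements.}
\]
\end{corollary}

\begin{proof}
In Theorem~\ref{thm:upper}, take $h=\lceil2/\varepsilon\rceil$ and $k=\lfloor\log n/(h\log\log n)\rfloor$. Then $k^{hk}\le n$ and $t=(1+o(1))\log n/\log\log n$. For the converse we may assume that $r\le\log n$. Theorem~\ref{thm:lower} gives $n^{1/r}=O(\log n)$ for value queries and $n^{1/r}=O(\log^2n)$ for linear measurements.
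\end{proof}

Table~\ref{tab:summary} summarizes the results. The upper bound in its third row uses $k=\lceil n^{1/r}\rceil$, $h=r$ and $\gamma=k^{hk}$.

\begin{table}[h]
\centering
\caption{Best distortion with polynomially many linear measurements.}\label{tab:summary}
\vspace{0.2cm}
\begin{tabular}{l|l}
Rounds & Distortion\\\hline
One, deterministic & $2^nn^{\pm O(1)}$\\
One, randomized & $2^{n/2}n^{\pm O(1)}$\\
A fixed number $r$ & between $\exp(\Omega(n^{1/r}))$ and $\exp(O(n^{1/r}\log n))$\\
$(1/2-\varepsilon)\log n/\log\log n$ & superpolynomial\\
$(1+\varepsilon)\log n/\log\log n$ & polynomial
\end{tabular}
\end{table}

\section{Related Work and Discussion}

The closest work is that of Li and Milenkovic~\cite{LM}. Their exponential estimate comes from evaluating one particular map on graph cut functions, and their optimality theorem concerns linear maps onto cliques with $n\le7$. Theorem~\ref{thm:one} is less precise for cliques, by a polynomial factor, but it holds for every $n$, every number of measurements and every decoder. With unrestricted access to $f$, Devanur et al.~\cite{devanur} showed that the best distortion of a graph is $\Theta(n)$. Other representations reach about $\sqrt n$ for monotone functions~\cite{ghim} and for symmetric ones~\cite{bhi}. These works do not limit adaptivity. The linear sketches of~\cite{yz} compress the argument $T$ of a known function, whereas here the function itself is measured.

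For exact minimization of a general submodular function with polynomially many value queries, the lower bound on the number of rounds was raised from $\Omega(\log n/\log\log n)$~\cite{bs} to $\tilde\Omega(n^{1/3})$~\cite{cck} and then to $\Omega(n/\log n)$~\cite{cgjs}. Corollary~\ref{cor:poly} shows that the last two bounds do not extend to our problem. Trade-offs between rounds and linear queries have been studied for graph connectivity~\cite{ack}, where one randomized round with a nearly linear number of queries suffices~\cite{agm}. Recent work on the connectivity of hypergraphs~\cite{cl} and matroids~\cite{ar} addresses the total number of queries.

Our proofs use several known ideas. Revealing one layer per round is the framework of~\cite{bs,cck,cgjs}. Flattening a function near the diagonal and repairing it by a strictly submodular term comes from Vondr\'ak's symmetry gap construction~\cite{vondrak}, and a related repair appears in~\cite{cgjs}. Hiding a spike in Gaussian noise is a standard way to bound linear sketches (see~\cite{anpw}), and round elimination goes back to~\cite{mnsw}. The algorithms use Bor\r{u}vka-style contraction, set families of the kind studied in~\cite{nss}, and the usual estimate of a maximum by bucket norms (see~\cite{ss}). The new elements are a hierarchy whose blocks have many different accuracies, the recursive choice of noise that transfers its hardness to linear measurements, and the delayed verification step in the algorithm.

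Some gaps remain. For linear measurements, the constant in Corollary~\ref{cor:poly} is only located between $1/2$ and $1$. For fixed $r\ge2$, the exponents in Table~\ref{tab:summary} differ by a factor of order $\log n$. We also do not know how many rounds are needed for distortion $O(n)$. Finally, our bounds are asymptotic and do not argue against linear projection of small hyperedges.

\section{Applications}

\textbf{Gadgets with linear weights.} A hyperedge can be modeled by a gadget with auxiliary vertices and directed edges~\cite{vbk}, or by a collection of smaller hyperedges. Suppose that such a model has a fixed shape and $m$ weights, each a linear function of the costs. It is then a deterministic one-round scheme, so its distortion is at least $(2^{n-1}-1)/(mn^2)$. This remains true if the weights are later truncated at zero, rescaled, or processed in any other way. In particular, distortion $2^{o(n)}$ requires $2^{n-o(n)}$ weights.

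\textbf{Parallel hypergraph clustering.} Consider a hypergraph whose hyperedges are submodular and have at most $\delta$ vertices. Running the projection of Corollary~\ref{cor:poly} on all hyperedges at once takes $O(\log\delta/\log\log\delta)$ rounds and $\delta^{O(1)}$ queries per hyperedge. The weights are nonnegative, so the normalized cut guarantee of~\cite[Theorem 3.1]{LM} applies with $\beta^*=\delta^{O(1)}$.

\textbf{Decomposing a submodular function.} Let $g$ be any submodular function with $g(\emptyset)=0$. It is a direct sum of functions on $S$ and $\bar S$ exactly when $f(S)=g(S)+g(\bar S)-g(V)$ vanishes. Here $f\in\cF$, and a projection of finite distortion preserves the zeros of $f$. The components of $g$ are therefore the connected components of the projected graph. By Corollary~\ref{cor:poly} and Theorem~\ref{thm:lower}(a), for every fixed $\varepsilon>0$ they can be found with polynomially many value queries in $(1+\varepsilon)\log n/\log\log n$ rounds, but not in $(1-\varepsilon)\log n/\log\log n$ rounds.

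\begin{thebibliography}{99}
\bibitem{agarwal} S. Agarwal, J. Lim, L. Zelnik-Manor, P. Perona, D. Kriegman, and S. Belongie, ``Beyond pairwise clustering,'' CVPR, 2005.
\bibitem{zhou} D. Zhou, J. Huang, and B. Sch\"olkopf, ``Learning with hypergraphs: Clustering, classification, and embedding,'' NIPS, 2006.
\bibitem{LM} P. Li and O. Milenkovic, ``Inhomogeneous hypergraph clustering with applications,'' NIPS, 2017. arXiv:1709.01249.
\bibitem{devanur} N. R. Devanur, S. Dughmi, R. Schwartz, A. Sharma, and M. Singh, ``On the approximation of submodular functions,'' arXiv:1304.4948.
\bibitem{ghim} M. X. Goemans, N. J. A. Harvey, S. Iwata, and V. Mirrokni, ``Approximating submodular functions everywhere,'' SODA, 2009.
\bibitem{bhi} M.-F. Balcan, N. J. A. Harvey, and S. Iwata, ``Learning symmetric non-monotone submodular functions,'' DISCML, 2012.
\bibitem{yz} G. Yaroslavtsev and S. Zhou, ``Approximate $\mathbb F_2$-sketching of valuation functions,'' arXiv:1907.00524.
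\bibitem{bs} E. Balkanski and Y. Singer, ``A lower bound for parallel submodular minimization,'' STOC, 2020.
\bibitem{cck} D. Chakrabarty, Y. Chen, and S. Khanna, ``A polynomial lower bound on the number of rounds for parallel submodular function minimization and matroid intersection,'' arXiv:2111.07474.
\bibitem{cgjs} D. Chakrabarty, A. Graur, H. Jiang, and A. Sidford, ``Improved lower bounds for submodular function minimization,'' FOCS, 2022. arXiv:2207.04342.
\bibitem{ack} S. Assadi, D. Chakrabarty, and S. Khanna, ``Graph connectivity and single element recovery via linear and OR queries,'' arXiv:2007.06098.
\bibitem{agm} K. J. Ahn, S. Guha, and A. McGregor, ``Analyzing graph structure via linear measurements,'' SODA, 2012.
\bibitem{cl} D. Chakrabarty and H. Liao, ``Query complexity of hypergraph connectivity and learnability using CUT oracles,'' arXiv:2607.01216.
\bibitem{ar} M. Aprile and R. Ronco, ``Matroid connectedness and component decomposition: Breaking the quadratic barrier,'' arXiv:2611.23624.
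\bibitem{vondrak} J. Vondr\'ak, ``Symmetry and approximability of submodular maximization problems,'' SIAM J. Comput., vol. 42, 2013.
\bibitem{anpw} A. Andoni, H. L. Nguyen, Y. Polyanskiy, and Y. Wu, ``Tight lower bound for linear sketches of moments,'' ICALP, 2013.
\bibitem{mnsw} P. B. Miltersen, N. Nisan, S. Safra, and A. Wigderson, ``On data structures and asymmetric communication complexity,'' J. Comput. Syst. Sci., vol. 57, 1998.
\bibitem{nss} M. Naor, L. J. Schulman, and A. Srinivasan, ``Splitters and near-optimal derandomization,'' FOCS, 1995.
\bibitem{ss} M. Saks and X. Sun, ``Space lower bounds for distance approximation in the data stream model,'' STOC, 2002.
\bibitem{hoeffding} W. Hoeffding, ``Probability inequalities for sums of bounded random variables,'' J. Amer. Statist. Assoc., vol. 58, 1963.
\end{thebibliography}

\appendix

\section{Interactions and Perturbations}

For disjoint $A,B\subseteq V$ and an arbitrary $H\subseteq V$, put $H'=H\setminus(A\cup B)$ and define the \emph{interaction}
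\[
I(A;B|H)=f(A\cup H')+f(B\cup H')-f(A\cup B\cup H')-f(H').
\]
It is symmetric in $A$ and $B$, and it ignores the part of $H$ inside $A\cup B$. It is nonnegative for submodular $f$. Conversely, $f$ is submodular if all interactions of singletons are nonnegative. For pairwise disjoint sets, direct expansion gives the chain rule
\begin{equation}\label{eq:chain}
I(A;B\cup B'|H)=I(A;B|H)+I(A;B'|H\cup B).
\end{equation}
Exchanging $B$ and $B'$ yields
\begin{equation}\label{eq:exchange}
I(A;B|H\cup B')-I(A;B|H)=I(A;B'|H\cup B)-I(A;B'|H).
\end{equation}
If $f\in\cF$, $A\subseteq A'$, $B\subseteq B'$ and $A'\cap B'=\emptyset$, then for every $H$,
\begin{equation}\label{eq:mono}
I(A;B|H)\le I(A';B'|H).
\end{equation}
To see this, split $A'$ into $(A'\cap H)\setminus A$, $A$ and the rest, in this order, and split $B'$ likewise. The chain rule writes the right side as nine nonnegative terms, one of which is the left side. In particular,
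\begin{equation}\label{eq:cut}
I(A;B|H)\le I(S;\bar S|\emptyset)=2f(S)\qquad\text{whenever }A\subseteq S\text{ and }B\subseteq\bar S.
\end{equation}

Let $c_V(T)=|T|(n-|T|)$ be the cut function of the complete graph.

\begin{lemma}\label{lem:perturb}
Let $g\in\cF$ and $\xi\in\cL$, with $\|\xi\|_\infty\le\nu$. Then $g'=g+\xi+2\nu c_V$ belongs to $\cF$, and $\mu(g)\le\mu(g')\le\mu(g)+\nu n^2$.
\end{lemma}

\begin{proof}
The singleton interactions of $2\nu c_V$ equal $4\nu$, and those of $\xi$ are at least $-4\nu$. On nontrivial cuts, $0\le\xi+2\nu c_V\le\nu+\nu n^2/2\le\nu n^2$.
\end{proof}

\section{Lower Bounds from Layered Families}

\begin{definition}
An \emph{$(r,p,B)$-layered family} consists of finitely valued random variables $\Pi_0,\dots,\Pi_r$ and random functions $g_1,\dots,g_{r+1}\in\cL$ with the following properties.
\begin{itemize}
\item[1)] $\Pi_0$ is constant. For $j\in[r]$, $\Pi_j$ determines $\Pi_{j-1}$ and $g_j$. In addition, $\Pi_r$ determines $g_{r+1}$.
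\item[2)] For $b\in\{0,1\}$, the function $f_b=g_1+\dots+g_r+bg_{r+1}$ lies in $\cF$. Moreover, $\mu(f_0)=0$ and $\mu(f_1)\ge1$.
\item[3)] For all $j\in[r]$ and $T\subseteq V$, we have $|g_{j+1}(T)|\le B$ and $\prob(g_{j+1}(T)\ne0\mid\Pi_{j-1})\le p$.
\end{itemize}
\end{definition}

\begin{lemma}\label{lem:layered}
Suppose that an $(r,p,B)$-layered family exists.
\begin{itemize}
\item[(a)] Deciding whether $\mu(f)=0$ with probability $2/3$ in $r$ rounds requires $m\ge1/(6rp)$ value queries.
\item[(b)] If $m$ linear measurements in $r$ rounds yield a number in $[\mu(f),\beta\mu(f)]$ with probability $2/3$ for every $f\in\cF$, then
\[
\beta^2(36r^2m)^r\ge\frac1{16n^5pB^2}.
\]
\end{itemize}
\end{lemma}

\begin{proof}
Let $b$ be a uniform bit, independent of $\Pi_r$. We may assume that the algorithm respects its budget on every sequence of answers.

(a) Fix the algorithm's random choices so that it recovers $b$ from $f_b$ with probability at least $2/3$. Consider an ideal run, in which round $j$ is answered according to $g_1+\dots+g_j$. Its output is independent of $b$, and its queries in round $j$ are determined by $\Pi_{j-1}$. By property 3) and the tower rule, each of $g_{j+1},\dots,g_{r+1}$ is nonzero at such a query with conditional probability at most $p$. The real and ideal runs therefore differ with probability at most $mrp$. Hence $2/3\le1/2+mrp$.

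(b) \textbf{The noise.} View functions as column vectors indexed by $2^V$. Let $\sigma=4r\sqrt m$, and let $\zeta_1,\dots,\zeta_r$ be standard Gaussian vectors, independent of each other and of $(\Pi_r,b)$. Put $R_r=bg_{r+1}$, and for $j=r,\dots,1$ define
\[
\Sigma_j=\E[R_jR_j^{\top}\mid\Pi_{j-1}],\qquad\xi_j=\sigma\Sigma_j^{1/2}\zeta_j,\qquad R_{j-1}=g_j+\xi_j+R_j.
\]
All $R_j$ and $\xi_j$ lie in $\cL$, and $R_0=f_b+\xi$ with $\xi=\sum_j\xi_j$. Given $\Pi_{j-1}$, the vector $\xi_j$ is independent of $(\Pi_r,b,R_j)$.

\textbf{Eliminating a round.} In Problem $j$, an algorithm is given $\Pi_j$, makes at most $m$ measurements of $R_j$ in $r-j$ rounds, and guesses $b$. Let $s_j$ be the supremum of its success probability. Clearly $s_r=1/2$. We claim that
\begin{equation}\label{eq:elim}
s_{j-1}\le s_j+\frac{\sqrt m}{2\sigma}.
\end{equation}
Take an algorithm for Problem $j-1$, which may be assumed deterministic. Its first batch is a matrix $A$ determined by $\Pi_{j-1}$, and the true answer is $y=A(g_j+\xi_j+R_j)$.

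We simulate it in Problem $j$, where $A$, $g_j$ and $\Sigma_j$ are known. Draw a fresh $\xi'\sim\mathcal N(0,\sigma^2\Sigma_j)$ and supply the answer $y'=A(g_j+\xi')$. If $j=r$, return the resulting guess. Otherwise the algorithm chooses a second batch $A'$, and we measure both $AR_j$ and $A'R_j$ in our first round. We then draw $\xi''$ from $\mathcal N(0,\sigma^2\Sigma_j)$ conditioned on
\[
A\xi''=y'-Ag_j-AR_j,
\]
and answer $A'$ and all later batches according to $g_j+\xi''+R_j$. The conditioning is well defined, because $AR_j$ lies almost surely in the range of its conditional second moment matrix $D=A\Sigma_jA^\top$. The simulation uses $r-j$ rounds and at most $m$ measurements.

Given $(\Pi_r,b,R_j)$, the true run can be generated by the same procedure with $y$ in place of $y'$: first draw $y$, and then draw $\xi_j$ conditioned on $y$. The loss in success probability is thus at most the expected total variation distance between the conditional laws of $y$ and $y'$. These are Gaussians with covariance $\sigma^2D$ whose means differ by $AR_j$. Write $D^+$ for the pseudoinverse. By the inequalities of Pinsker and Jensen, the loss is at most
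\[
\frac1{2\sigma}\E\sqrt{(AR_j)^\top D^+(AR_j)}\le\frac{\sqrt{\E\operatorname{rank}D}}{2\sigma}\le\frac{\sqrt m}{2\sigma}.
\]
This proves~\eqref{eq:elim}, and so $s_0\le1/2+1/8=5/8$.

\textbf{The size of the noise.} Let $\eta=B\sqrt p$, and let $\rho_j$ be the maximum of $\E[R_j(T)^2\mid\Pi_{j-1}]^{1/2}$ over $T$ and $\Pi_{j-1}$. Property 3), the triangle inequality and the tower rule give
\[
\rho_r\le\eta,\qquad\rho_j\le\eta+(\sigma+1)\rho_{j+1}.
\]
Hence $\rho_j\le(\sigma+2)^{r-j}\eta$. Given $\Pi_r$, each $\xi(T)$ is a centered Gaussian with standard deviation at most $\sigma\sum_j\rho_j\le(\sigma+2)^r\eta$. For $\nu=4\sqrt n(\sigma+2)^r\eta$ we obtain
\[
\prob(\|\xi\|_\infty>\nu)\le2^{n+1}e^{-8n}<1/32.
\]

Run the given algorithm on $f=R_0+2\nu c_V$. Its measurements can be computed from the same measurements of $R_0$. If $\|\xi\|_\infty\le\nu$, Lemma~\ref{lem:perturb} shows that $f\in\cF$, with $\mu(f)\ge1$ for $b=1$ and $\mu(f)\le\nu n^2$ for $b=0$. If $\beta\nu n^2<1$, comparing the output with $1$ would recover $b$ with probability at least $\frac23\cdot\frac{31}{32}>\frac58$. Therefore $\beta\nu n^2\ge1$. The claim follows from $\sigma+2\le6r\sqrt m$.
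\end{proof}

\section{Proof of Theorem~\ref{thm:one}}

\textbf{Randomized lower bound.} Let $\Pi_1=\{S,\bar S\}$ be uniform over the $N$ nontrivial cuts. In the notation of Example~\ref{ex:teams}, put $g_1=f_0^S$ and $g_2=f_1^S-f_0^S$. This is a $(1,1/N,1)$-layered family, so Lemma~\ref{lem:layered}(b) gives the bound.

\textbf{Deterministic lower bound.} Identify $\cL$ with $\mathbb R^N$, and let $A$ be the $m\times N$ measurement matrix. We may assume that its rows are independent. The set $Z=A[-1,1]^N$ is then a centrally symmetric convex body in $\mathbb R^m$. As in Auerbach's lemma, choose $m$ points of $Z$ with the largest absolute determinant, and change coordinates in $\mathbb R^m$ so that they become the standard basis. Then $Z$ contains the $\ell_1$ unit ball, and maximality gives $Z\subseteq[-1,1]^m$.

The second inclusion says that every row of $A$ has $\ell_1$ norm at most $1$. Some column, indexed by a cut $\{S,\bar S\}$, therefore has $\ell_1$ norm at most $\nu=m/N$. By the first inclusion, this column equals $A\xi$ for some $\xi$ with $\|\xi\|_\infty\le\nu$. Consequently,
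\[
f_1^S+2\nu c_V\qquad\text{and}\qquad f_0^S+\xi+2\nu c_V
\]
have the same measurements. By Lemma~\ref{lem:perturb} both lie in $\cF$, and their cheapest cuts cost at least $1$ and at most $\nu n^2$, respectively. Hence $\beta\nu n^2\ge1$.

\textbf{Upper bounds.} Let $M_{uv}=\max_HI(\{u\};\{v\}|H)$. The chain rule writes $2f(S)$ as a sum with one singleton interaction for each pair $u\in S$, $v\notin S$. Together with~\eqref{eq:cut}, this gives
\[
f(S)\le\sum_{u\in S,\,v\notin S}\frac{M_{uv}}2\le\frac{n^2}4f(S).
\]
For each pair, divide its $2^{n-2}$ interactions into buckets of size at most $\gamma$, and measure the sum of each bucket. The largest sum lies in $[M_{uv},\gamma M_{uv}]$, and we use half of it as the edge weight.

For the randomized projection, use buckets of size at most $\gamma^2$. The largest Euclidean norm of a bucket again lies in $[M_{uv},\gamma M_{uv}]$. By the chi-squared tail bound, $O(n)$ Gaussian combinations of a bucket give an estimate between its norm and twice its norm, except with probability $8^{-n}$. A union bound over the at most $\binom n22^{n-2}$ buckets completes the proof. \qed

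\section{Proof of Theorem~\ref{thm:lower}}

Set
\[
\Lambda=50,\qquad\epsilon_s=\Lambda^{-s},\qquad K=\lfloor n^{1/r}/(3\Lambda^5)\rfloor.
\]
If $K=0$, the theorem is trivial for small enough $c$. We assume that $K\ge1$. Then $K\ge n^{1/r}/(6\Lambda^5)$, $\epsilon_r\ge1/n$ and $r(r+1)\le n$.

We construct a layered family from a random tree of blocks. Each block computes a \emph{reading} of the queried set, and pays a \emph{penalty} if the readings of its children disagree. Readings concentrate, so the penalties of levels that are not yet known almost always vanish. The tolerated disagreement must shrink by a constant factor at each step down the tree. Averaging enough equally accurate children would then cost a factor $2^{\Theta(r)}$ per level, and would allow only about $\sqrt{\log n}$ levels. We avoid this loss by combining many small, inaccurate children with a few large, accurate ones.

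\subsection{The tree}

Each block has a \emph{level} $j\in[r]$ and a \emph{type} $\ell\ge1$.
\begin{itemize}
\item A block of level $1$ and type $\ell$ has $K\Lambda^{2\ell}$ vertices as its children.
\item A block of level $j\ge2$ and type $\ell$ has children of level $j-1$, arranged in groups $J_1,\dots,J_{\ell+2}$. For $s\le\ell+1$, the group $J_s$ consists of $K\Lambda^{4(\ell+1-s)}$ blocks of type $s$. The group $J_{\ell+2}$ is a single block of type $\ell+1$.
\item The root, at level $r+1$, has two children of level $r$ and type $1$.
\end{itemize}
The types that occur at level $j$ are exactly $1,\dots,r-j+1$. We write $J_{\ge s}=J_s\cup\dots\cup J_{\ell+2}$, and identify each node with the set of vertices below it. Since
\[
\sum_{s=1}^{\ell+1}K\Lambda^{4(\ell+1-s)}\Lambda^{5s}+\Lambda^{5(\ell+1)}\le3K\Lambda^5\cdot\Lambda^{5\ell},
\]
induction shows that a block of level $j$ and type $\ell$ has at most $(3K\Lambda^5)^{j-1}K\Lambda^{5\ell}$ vertices. The tree thus has at most $(3K\Lambda^5)^r\le n$ leaves. Fix a set $V_0\subseteq V$ with one vertex for each leaf.

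The tree is assembled from the bottom up. In step $1$, the vertices of $V_0$ are assigned to the positions in the level-$1$ blocks by a uniformly random bijection. In step $j\ge2$, the level-$(j-1)$ blocks of each type are assigned to the positions of that type in the level-$j$ blocks, again by a uniformly random bijection. All these choices are independent. Let $\Pi_j$ record the first $j$ steps.

\subsection{Readings}

Fix an odd $C^2$ function $\chi$ that vanishes on $[-3,3]$ and satisfies $0\le\chi'\le1$, $|\chi''|\le2$, and $\chi'=1$ outside $(-4,4)$. Define the clipping functions
\[
\kappa_s(y)=y-4\epsilon_s\chi\big(y/(4\epsilon_s)\big).
\]
They are odd, and
\[
\kappa_s(y)=y\ \text{ for }|y|\le12\epsilon_s,\qquad|\kappa_s|\le16\epsilon_s,\qquad0\le\kappa_s'\le1,\qquad|\kappa_s''|\le1/(2\epsilon_s).
\]

Let $x\in[0,1]^{V_0}$. The reading of a vertex $u$ is $z_u=x_u$. The reading of a level-$1$ block is the average reading of its vertices. For a higher block $X$ of type $\ell$, set
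\begin{equation}\label{eq:reading}
y_1=\avg_{i\in J_1}z_i,\qquad y_{s+1}=y_s+\avg_{i\in J_{s+1}}\kappa_s(z_i-y_s)\quad(1\le s\le\ell+1),\qquad z_X=y_{\ell+2}.
\end{equation}
Each operation in~\eqref{eq:reading} has nonnegative partial derivatives that sum to $1$, and its output lies between its smallest and largest inputs. Hence all readings are nondecreasing in $x$ and lie in $[0,1]$. If $x$ is constant on a block, the block's reading equals that constant. Replacing $x$ by $\mathbf1-x$ replaces each reading $z$ by $1-z$.

\begin{lemma}\label{lem:conc}
Fix $x$, $j\in[r]$ and an outcome of $\Pi_{j-1}$. Let $p=2n\exp(-K/(512\Lambda^2))$. There is a number $\bar y$ such that, with conditional probability at least $1-p$, every level-$j$ block $X$ satisfies $|z_X-\bar y|\le\epsilon_\ell$, where $\ell$ is the type of $X$.
\end{lemma}

\begin{proof}
We use Hoeffding's inequality~\cite{hoeffding}. If $q$ numbers are sampled without replacement from a population contained in an interval of length $L$, their average differs from the population average by more than $\delta$ with probability at most $2\exp(-2q\delta^2/L^2)$.

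For $j=1$, let $\bar y$ be the average of $x$. Each block fails with probability at most $2e^{-2K}$.

For $j\ge2$, the readings at level $j-1$ are fixed. Let $\mathcal B_s$ be the set of all blocks of level $j-1$ and type $s$, and define
\[
\bar y_1=\avg_{i\in\mathcal B_1}z_i,\qquad\bar y_{s+1}=\bar y_s+\avg_{i\in\mathcal B_{s+1}}\kappa_s(z_i-\bar y_s),\qquad\bar y=\bar y_{r-j+2}.
\]
Consider a level-$j$ block $X$ of type $\ell$. For $s\le\ell+1$, its group $J_s$ is a uniform sample from $\mathcal B_s$. Let $e_s$ be the error made by averaging over $J_s$ instead of $\mathcal B_s$ in the formula for $\bar y_s$. The averaged numbers are fixed and lie in an interval of length at most $32\epsilon_{s-1}$. With $a=\ell+1-s$, we have $|J_s|=K\Lambda^{4a}$ and $\epsilon_{\ell+1}\Lambda^{-a}/\epsilon_{s-1}=\Lambda^{-2a-1}$. Therefore
\[
\prob\big(|e_s|>\epsilon_{\ell+1}\Lambda^{-a}\big)\le2\exp\big(-2K\Lambda^{4a}\Lambda^{-4a-2}/32^2\big)=2\exp\big(-K/(512\Lambda^2)\big).
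\]
There are at most $n$ groups at level $j$, so with probability at least $1-p$ none of these events occurs.

Each update in~\eqref{eq:reading} is $1$-Lipschitz in $y_s$. It follows that $|y_{\ell+1}-\bar y_{\ell+1}|\le\sum_s|e_s|\le2\epsilon_{\ell+1}$. Also $|z_X-y_{\ell+1}|\le16\epsilon_{\ell+1}$ and $|\bar y_{\ell+1}-\bar y|\le16\sum_{s\ge\ell+1}\epsilon_s\le32\epsilon_{\ell+1}$. The three bounds add up to $50\epsilon_{\ell+1}=\epsilon_\ell$.
\end{proof}

\subsection{Penalties}

The \emph{spread} of a family of numbers is its maximum minus its minimum. We need a penalty that vanishes when the spread is small. When the spread is large, it must be strictly submodular in \emph{every} pair of variables, including pairs with equal values.

Let $\psi$ be the even $C^2$ function with $\psi(0)=0$ and $\psi''(y)=\min\{1,(|y|-2)_+\}$. For $|J|\le n$, $1/n\le\epsilon\le1/50$ and $z\in[0,1]^J$, put $d_{ia}=(z_i-z_a)/\epsilon$ and
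\[
\Phi_{J,\epsilon}(z)=7n^2\sum_{\{i,a\}\subseteq J}\psi(d_{ia})-\sum_{a\in J}\ \sum_{\{i,i'\}\subseteq J\setminus\{a\}}\chi(d_{ia})\chi(d_{i'a}),
\]
where all pairs are unordered and have distinct elements. This function is invariant under $z\mapsto\mathbf1-z$.

\begin{lemma}\label{lem:penalty}
The function $\Phi=\Phi_{J,\epsilon}$ has the following properties.
\begin{itemize}
\item[(i)] It is nonnegative. It vanishes if the spread of $z$ is at most $2\epsilon$, and it is at least $1$ if the spread is $1$.
\item[(ii)] For all $i\ne i'$, we have $\partial_i\partial_{i'}\Phi\le0$. If the spread is at least $11\epsilon$, then $\partial_i\partial_{i'}\Phi\le-1$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) All terms vanish when the spread is at most $2\epsilon$. Since $\chi(y)^2\le(|y|-3)_+^2\le2\psi(y)$, we have $\chi(d_{ia})\chi(d_{i'a})\le\psi(d_{ia})+\psi(d_{i'a})$. The subtracted sum is thus at most $2n\sum_{\{i,a\}}\psi(d_{ia})$, and $\Phi\ge\sum_{\{i,a\}}\psi(d_{ia})$. If the spread is $1$, one of these terms is $\psi(1/\epsilon)\ge1$.

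(ii) Differentiation gives
\[
\epsilon^2\partial_i\partial_{i'}\Phi=-7n^2\psi''(d_{ii'})-\sum_{a\ne i,i'}\chi'(d_{ia})\chi'(d_{i'a})+Q_{ii'}+Q_{i'i},
\]
where
\[
Q_{ii'}=\sum_{a\ne i,i'}\big[\chi''(d_{i'i})\chi(d_{ai})+\chi'(d_{i'i})\chi'(d_{ai})\big].
\]
As $|\chi(d_{ai})|\le1/\epsilon\le n$, we have $|Q_{ii'}|\le3n^2$. If $|d_{ii'}|>3$, then $\psi''(d_{ii'})=1$ and the right side is at most $-n^2$.

If $|d_{ii'}|\le3$, both $Q$ terms vanish and the right side is nonpositive. Suppose in addition that the spread is at least $11\epsilon$. Then the largest or the smallest coordinate $z_a$ is at distance at least $4\epsilon$ from both $z_i$ and $z_{i'}$. This index $a$ contributes $-1$.
\end{proof}

Define the penalty of a node $X$, as a function of the readings of its children, by
\[
\Psi_X=\begin{cases}
\sum_{\{u,v\}\subseteq X}(x_u-x_v)^2&\text{if $X$ has level $1$},\\[2pt]
\sum_{s=1}^{\ell+1}\Phi_{J_{\ge s},\epsilon_s}&\text{if $X$ has level $2,\dots,r$ and type $\ell$},\\[2pt]
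\Phi_{J,\epsilon_1}&\text{if $X$ is the root and $J$ is its pair of children}.
\end{cases}
\]

We need a bound on derivatives that is uniform in $r$. The entries of the Hessian of each operation in~\eqref{eq:reading} have absolute sum at most $4\|\kappa_s''\|_\infty\le2n$. All gradients have $\ell_1$ norm $1$, so by the chain rule these Hessian bounds add along a composition. The depth of a composition is at most $r(r+1)\le n$. Hence every reading above a block $X$, viewed as a function of the readings of the children of $X$ and of the vertices outside $X$, has gradient of $\ell_1$ norm $1$ and Hessian of absolute sum at most $2n^2$. Each penalty is a sum of $n^{O(1)}$ terms whose values and first two derivatives in its own arguments are bounded by $n^{O(1)}$. There is therefore an absolute constant $c_0\ge1$ such that
\begin{equation}\label{eq:c0}
|\Psi_Y|\le n^{c_0}\qquad\text{and}\qquad|\partial_i\partial_{i'}\Psi_Y|\le n^{c_0}
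\end{equation}
for every node $Y$ and any two children $i,i'$ of a block below $Y$.

Put $M=2n^{c_0}$, and for $b\in\{0,1\}$ define
\[
F_b(x)=\sum_{j=1}^rM^{r+1-j}\sum_{X\text{ of level }j}\Psi_X+b\,\Psi_{\rm root}.
\]

\begin{lemma}\label{lem:submod}
For all distinct $u,v\in V_0$, we have $\partial_u\partial_vF_b\le0$ on $[0,1]^{V_0}$.
\end{lemma}

\begin{proof}
Let $X$ be the lowest node containing $u$ and $v$, let $j$ be its level, and let $i\ni u$ and $i'\ni v$ be the corresponding children. Only the penalties of $X$ and its ancestors depend on both $x_u$ and $x_v$. They depend on $x_u$ only through $z_i$, and on $x_v$ only through $z_{i'}$. Since $\partial_uz_i\ge0$ and $\partial_vz_{i'}\ge0$, it suffices to check the sign of the mixed derivative in $z_i,z_{i'}$.

If $X$ is the root, this is Lemma~\ref{lem:penalty}(ii). Otherwise, let $G$ be the weighted sum of the penalties of the proper ancestors of $X$. We must show that
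\begin{equation}\label{eq:need}
M^{r+1-j}\partial_i\partial_{i'}\Psi_X+\partial_i\partial_{i'}G\le0.
\end{equation}
By~\eqref{eq:c0}, $|\partial_i\partial_{i'}G|\le2n^{c_0}M^{r-j}=M^{r+1-j}$. Thus~\eqref{eq:need} holds whenever $\partial_i\partial_{i'}\Psi_X\le-1$. This covers $j=1$.

Let $j\ge2$, let $\ell$ be the type of $X$, and suppose that $i\in J_s$ and $i'\in J_{\ge s}$. The last group has only one member, so $s\le\ell+1$.

\textbf{Case 1: for some $q\le s$, the readings in $J_{\ge q}$ have spread at least $11\epsilon_q$.} Both $i$ and $i'$ belong to $J_{\ge q}$. Lemma~\ref{lem:penalty}(ii) gives $\partial_i\partial_{i'}\Psi_X\le-1$.

\textbf{Case 2: for all $q\le s$, this spread is less than $11\epsilon_q$.} These inequalities persist in a neighborhood. There we claim that $y_q$ is the plain average of $J_q$ for all $q\le s+1$. This is true for $q=1$. If it holds for some $q\le s$, then $y_q$ is within $11\epsilon_q$ of every reading in $J_{q+1}$. So $\kappa_q$ acts as the identity in~\eqref{eq:reading}, and the claim holds for $q+1$.

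In particular, $y_{s+1}$ is locally independent of $z_i$, and hence so are $z_X$ and $G$. Thus $\partial_i\partial_{i'}G=0$, and~\eqref{eq:need} follows from $\partial_i\partial_{i'}\Psi_X\le0$.
\end{proof}

\subsection{Completing the proof}

For $j\le r$, let $g_j(T)$ be the weighted sum of the level-$j$ penalties in $F_b$, evaluated at the indicator vector of $T\cap V_0$. Let $g_{r+1}(T)$ be the root penalty at the same point. Fix $v_0\in V_0$, and add to $g_1$ the cut function of the unit-weight star that joins $v_0$ to $V\setminus V_0$. All $g_j$ lie in $\cL$, and property 1) of a layered family is clear.

Integrating Lemma~\ref{lem:submod} over the two-dimensional faces of the cube shows that $f_0$ and $f_1$ are submodular. The level-$r$ block that avoids $v_0$ splits no block and cuts no edge of the star, so $\mu(f_0)=0$. Now let $T$ be any nontrivial cut. If $T$ does not split $V_0$, it cuts the star. Otherwise, take a lowest node $X$ split by $T$. Its children have readings in $\{0,1\}$ and both values occur, so $\Psi_X\ge1$. All penalties are nonnegative, and hence $\mu(f_1)\ge1$. This proves property 2).

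Consider the event of Lemma~\ref{lem:conc} for level $j$. Any family of level-$j$ blocks of types at least $s$ then has readings with spread at most $2\epsilon_s$. By Lemma~\ref{lem:penalty}(i), all penalties of level $j+1$ vanish. Property 3) therefore holds with
\[
p=2n\exp\big(-K/(512\Lambda^2)\big)\qquad\text{and}\qquad B=nM^{r+1}=n^{O(r)}.
\]

Lemma~\ref{lem:layered}(a) now gives part (a) of the theorem. Since $m,\beta\ge1$ and $r\le n$, Lemma~\ref{lem:layered}(b) gives
\[
(m\beta)^{2r}\ge\beta^2m^r\ge n^{-O(r)}\exp\big(K/(512\Lambda^2)\big).
\]
Taking the $2r$-th root proves part (b). \qed

\section{Proof of Theorem~\ref{thm:upper}}

Let $\lambda(u,v)=\min\{f(S):u\in S,\ v\notin S\}$. Devanur et al.~\cite[proof of Theorem 1.1]{devanur} showed that
\begin{equation}\label{eq:lambda}
f(S)\le\sum_{u\in S,\,v\notin S}\lambda(u,v)\le\frac{n^2}4f(S)\qquad\text{for all }S\subseteq V.
\end{equation}
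It is therefore enough to approximate the numbers $\lambda(u,v)$.

\subsection{The algorithm}

\textbf{Probes.} Put $d=k^h$. We need a family $\cR$ of subsets of $[n]$ with the following property: whenever $A\subseteq D\subseteq[n]$, $|A|\le k$ and $|D|\le d$, some $R\in\cR$ satisfies $R\cap D=A$. A random set that contains each index independently with probability $1/d$ serves a given pair $(A,D)$ with probability at least $d^{-k}/4$. There are at most $3^n$ pairs and $3e^{-5/4}<1$, so a family of $5nd^k$ sets exists. We enlarge it by all truncations $R\cap[i]$, $0\le i\le n$. In particular, $\emptyset\in\cR$.

Given a partition $\cP$ of $V$, list its parts $U_1,\dots,U_p$ in the order of their first vertices, for a fixed order of $V$. For $0\le q\le p$ and $R\subseteq[n]$, let
\[
T(q,R)=\bigcup\{U_i: i\in[p],\ i\in[q]\mathbin{\triangle}R\}.
\]
The \emph{probes} of $\cP$ are the sets $T(q,R)$ with $R\in\cR$. There are $O(n^3d^k)$ of them.

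\textbf{Tests.} The algorithm maintains symmetric numbers $0\le\omega(u,v)\le\lambda(u,v)$, which start at zero and never decrease. For $\tau>0$, let $\cP_j(\tau)$ be the partition of $V$ into the components of the graph $\{uv:\omega(u,v)\ge\tau\}$ after round $j$. Both $\cP_0(\tau)$ and $\cP_{-1}(\tau)$ consist of singletons. Let $\omega(U)$ be the largest $\tau$ for which this graph is connected on $U$, with $\omega(U)=\infty$ for a singleton. Every set $S$ that splits $U$ has $f(S)\ge\omega(U)$.

To \emph{test} disjoint sets $U,W$ against a list of sets $H$, divide the interactions $I(U;W|H)$ into buckets of size at most $\gamma$ and measure the average of each bucket. The largest average $x$ satisfies
\[
\gamma^{-1}\max_HI(U;W|H)\le x\le\max_HI(U;W|H).
\]
For all $u\in U$ and $v\in W$, raise $\omega(u,v)$ to at least $\min\{\omega(U),\omega(W),x/2\}$. Here $\omega(U)$ and $\omega(W)$ are taken from the start of the round. This preserves $\omega\le\lambda$: a cut that separates $u$ from $v$ either splits $U$ or $W$, or costs at least $x/2$ by~\eqref{eq:cut}. When $\gamma=1$, each measurement is obtained from four value queries.

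\begin{center}
\begin{tabular}{p{0.92\textwidth}}
\hline
\textbf{Algorithm 1: Projection in $r=t+\lceil t/h\rceil-1$ rounds}\\
\textbf{Input:} Measurement access to $f\in\cF$.\\
Step 1: In round $j=1,\dots,r$, for every $\tau>0$, test each pair of distinct parts of $\cP_{j-1}(\tau)$ against the probes of both $\cP_{j-1}(\tau)$ and $\cP_{j-2}(\tau)$.\\
Step 2: Let $\bar\omega(u,v)$ be the largest $\tau$ for which $u$ and $v$ lie in one part of $\cP_r(\tau)$, or $0$ if there is none.\\
\textbf{Output:} The complete graph with weights $\Gamma\bar\omega(u,v)$, where $\Gamma=2\gamma n^2(4d^3)^t$.\\
\hline
\end{tabular}
\end{center}

The partitions are monotone in $\tau$, so at most $2n$ different pairs of partitions occur in each round. The total number of measurements is thus $\lceil d^k/\gamma\rceil n^{O(1)}$.

\subsection{Analysis}

Fix $\tau>0$, write $\cP_j=\cP_j(\tau)$, and put $\theta=2\gamma\tau$. A test of two parts with $x\ge2\tau$ merges them. Consequently, if $U,W\in\cP_{j-1}$ lie in different parts of $\cP_j$, then
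\begin{equation}\label{eq:failed}
I(U;W|H)<\theta\qquad\text{for every probe $H$ of $\cP_{j-1}$ or of $\cP_{j-2}$.}
\end{equation}
The next lemma says that if small parts are cheap before a round, then parts up to $k$ times larger are cheap after it.

\begin{lemma}\label{lem:step}
Let $j\in[r]$, $C\in\cP_j$ and $C\subseteq E$. Assume that $E=V$, or that $j<r$ and $E$ is a union of parts of $\cP_{j+1}$. Suppose that $|C|\le ks$ and $|E|\le ds$. Suppose also that, for some $a\ge n\theta$, every $W\in\cP_{j-1}$ with $W\subseteq E$ and $|W|<s$ satisfies $f(W)\le a|W|$. Then $f(C)\le4d^3a|C|$.
\end{lemma}

\begin{proof}
Let $U_1,\dots,U_p$ be the parts of $\cP_{j-1}$. All probes below are those of this partition. Call a part \emph{external} if it is disjoint from $E$. Call a part inside $E$ \emph{large} if it has at least $s$ vertices, and \emph{small} otherwise. There are at most $d$ large parts, and at most $k$ of them lie in $C$. The costs of the small parts sum to at most $a|E|$.

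If $C$ contains no large part, subadditivity gives $f(C)\le a|C|$. We may thus assume that $|C|\ge s$, and so $|E|\le d|C|$.

We first record what round $j+1$ verifies:
\begin{equation}\label{eq:external}
I(U;Y|H)<\theta\quad\text{if $U\subseteq C$, $Y$ is external, and $H$ agrees with a probe outside $C$.}
\end{equation}
Indeed, let $C''\in\cP_j$ contain $Y$. Then $C$ and $C''$ lie in different parts of $\cP_{j+1}$. By~\eqref{eq:mono} and by~\eqref{eq:failed} for round $j+1$, we get $I(U;Y|H)\le I(C;C''|H)<\theta$. If $E=V$, there are no external parts.

Let $C'$ be the union of the large parts in $C$. By the chain rule,
\[
2f(C')=\sum_{U\subseteq C'}\ \sum_{W\not\subseteq C'}I(U;W|H_{UW}).
\]
Here $U$ and $W$ range over $\cP_{j-1}$. The set $H_{UW}$ consists of the parts inside $C'$ that precede $U$ and the parts outside $C'$ that precede $W$. If $W=U_{q+1}$, then $H_{UW}=T(q,A)$ for a set $A$ of indices of parts inside $C'$. In particular, $|A|\le k$. We bound each term according to the kind of $W$.

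\textbf{Case 1: $W$ is small.} The term is at most $2f(W)$, by~\eqref{eq:cut}.

\textbf{Case 2: $W$ is external.} The set $H_{UW}$ agrees with the probe $T(q,\emptyset)$ outside $C$. The term is less than $\theta$, by~\eqref{eq:external}.

\textbf{Case 3: $W$ is large.} Then $W$ lies outside $C$. Let $D$ be the set of indices of the large parts, and choose $R\in\cR$ with $R\cap D=A$. Define
\[
H_i=T\big(q,A\cup(R\cap[i])\big),\qquad0\le i\le p.
\]
Then $H_0=H_{UW}$, and $H_p=T(q,R)$ is a probe. By~\eqref{eq:failed}, $I(U;W|H_p)<\theta$.

If $H_i\ne H_{i-1}$, the two sets differ in the single part $Y=U_i$, where $i\in R\setminus A$. This part is not large. By~\eqref{eq:exchange},
\[
\big|I(U;W|H_i)-I(U;W|H_{i-1})\big|\le\max\big\{I(U;Y|H_i\cup W),\ I(U;Y|H_i\setminus W)\big\}.
\]
If $Y$ is small, the right side is at most $2f(Y)$. If $Y$ is external, it is less than $\theta$ by~\eqref{eq:external}. This is because, outside $C$, the sets $H_i\cup W$ and $H_i\setminus W$ agree in some order with the probes $T(q,R\cap[i])$ and $T(q+1,R\cap[i])$. Summing over $i$ gives
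\[
I(U;W|H_{UW})\le n\theta+2a|E|.
\]

For a fixed $U$, Cases 1 and 2 together contribute at most $n\theta+2a|E|$, and Case 3 occurs at most $d$ times. As $n\theta\le a$, the total for $U$ is at most $3(d+1)a|E|\le6d^2a|C|$. There are at most $k\le d$ choices of $U$, so $f(C')\le3d^3a|C|$. Adding the small parts of $C$ costs at most $a|C|$ more.
\end{proof}

Put $a_i=n\theta(4d^3)^i$ and $q^*=\lceil t/h\rceil-1$. We claim that, for $0\le q\le q^*$,
\begin{equation}\label{eq:phase}
f(W)\le a_{qh}|W|\qquad\text{for all }W\in\cP_{q(h+1)}\text{ with }|W|<k^{qh}.
\end{equation}
For $q=0$ this is vacuous. Assume it for some $q<q^*$, and let $E\in\cP_{(q+1)(h+1)}$ have fewer than $k^{(q+1)h}=dk^{qh}$ vertices. Apply Lemma~\ref{lem:step} successively for $i=1,\dots,h$, with
\[
j=q(h+1)+i,\qquad s=k^{qh+i-1},\qquad a=a_{qh+i-1}.
\]
The $i$-th application shows that $f(C)\le a_{qh+i}|C|$ for every $C\in\cP_j$ inside $E$ with $|C|<k^{qh+i}$. For $i=h$ this covers all parts inside $E$. Subadditivity gives $f(E)\le a_{(q+1)h}|E|$, which proves~\eqref{eq:phase}.

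Starting from~\eqref{eq:phase} with $q=q^*$, repeat the argument with $E=V$ and $i=1,\dots,t-q^*h$. This is allowed because $n\le k^t\le dk^{q^*h}$. The last application concerns round $q^*(h+1)+t-q^*h=r$. It shows that every part $C\ne V$ of $\cP_r(\tau)$ satisfies
\[
f(C)\le a_tn=\Gamma\tau.
\]

If $\tau>\bar\omega(u,v)$, then $u$ and $v$ lie in different parts of $\cP_r(\tau)$, and so $\lambda(u,v)\le\Gamma\tau$. On the other hand, every cut that separates $u$ from $v$ separates some pair with $\omega\ge\bar\omega(u,v)$. Hence
\[
\bar\omega(u,v)\le\lambda(u,v)\le\Gamma\bar\omega(u,v).
\]
By~\eqref{eq:lambda}, the output has distortion at most $\Gamma n^2/4$. Finally, $k^t\le n^2$ and $4\le k^2$ give $(4d^3)^t\le n^{6h+4}$. The distortion is therefore $\gamma n^{O(h)}$. \qed

\end{document}
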